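# Tractable Weight-Independent Restrictions of the Steiner Problem Cannot Beat 5/3 unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prömel and Steger approximate the Steiner problem by optimizing over the 3-restricted Steiner trees, a family of edge multisets that does not depend on the weights. We ask whether some other weight-independent family could do better. Assuming $\mathcal{NP}\not\subseteq\mathcal{P}/\mathrm{poly}$, we show that no such family with worst-case ratio below $5/3$ admits a polynomial time approximation scheme, even a randomized one for unary weights. Under the same assumption, the threshold for quasi-bipartite graphs is $3/2$. The 3-restricted trees attain both bounds.

## 1 Introduction

The simplest way to approximate the Steiner problem is to fix a family of admissible solutions before seeing the weights, and then to find the cheapest member. Spanning trees of the terminals give ratio 2 in this way. Trees assembled from components with at most three terminals give ratio $5/3$ [16]. Prömel and Steger [13] obtained a randomized approximation scheme for this family, and the matroid parity algorithm of Iwata and Kobayashi [8] now finds its cheapest member exactly. Better ratios are known: $\ln 4+\epsilon$ by Byrka, Grandoni, Rothvoß and Sanità [3] and by Traub and Zenklusen [15], and slightly less in a recent preprint [17]. But these algorithms rely on rounding or local search, and do not optimize over a fixed family.

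Was $5/3$ the limit of the method? Admitting all components with four terminals makes the problem $\mathcal{NP}$-hard. One might, however, admit only some large components, or pay for some of their edges twice, or impose global conditions on how they are combined.

In this paper we prove that nothing of this kind helps, unless $\mathcal{NP}\subseteq\mathcal{P}/\mathrm{poly}$. For every weight-independent family of edge multisets with ratio below $5/3$, the cost of the cheapest member is hard to approximate within some constant factor (Theorem 13). The family need not be symmetric, or even computable.

The closest earlier work comes from mechanism design, where algorithms that optimize exactly over a fixed family are called *maximal-in-range* [10]. Papadimitriou, Schapira and Singer [11] and Dughmi, Fu and Kleinberg [5] proved lower bounds for such algorithms for public projects and auctions. They show that a good family shatters a large set, on which they place a hard nonlinear objective. Our objective is linear, so the hardness must come from the structure of the family. We know of no earlier bound for the Steiner problem in this model beyond the general hardness of approximation.

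A parity argument shows that a family with ratio below $5/3$ uses many unusually cheap stars. We then place an instance of three-dimensional matching at random among such stars. As in [5], an extremal choice prevents the family from escaping to still better solutions.

## 2 Random Embeddings of 3-Uniform Hypergraphs

Random variables $Y_p$ with values in finite sets $U_p$ are *$\kappa$-spread* if, for every set $P$ of indices and all values $y_p$,

$$\mathrm{Prob}[Y_p=y_p\text{ for all }p\in P]\le\prod_{p\in P}\frac{\kappa}{|U_p|}.$$

This is a variant of the notion used in [7]. A set $\mathcal F$ of finite sequences over a finite set $\Omega$ is *hereditary* if it is closed under reordering and under taking subsequences. We write $\mathrm{Ent}$ for entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms, and $u$ for the uniform distribution on $\Omega$.

The first lemma uses the conditioning argument known as correlation rounding, cf. [14].

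**Lemma 1.** *Let $C\ge2$, let $T$ be sufficiently large in terms of $C$, and let $t\ge T^7$. Suppose that a hereditary set $\mathcal F$ contains at least $(|\Omega|/C)^t$ sequences of length $t$. Then there is a distribution $\nu$ with $\mathrm{KL}(\nu\|u)\le6\ln C$ such that $T^3$ independent samples from $\nu$ form a member of $\mathcal F$ with probability at least $\frac12$.*

*Proof.* Let $s=T^3$, and let $(X_1,\dots,X_t)$ be a uniformly random member of $\mathcal F$ of length $t$. Put
$$\theta_j=\ln|\Omega|-\mathrm{Ent}(X_{j+1}\mid X_1,\dots,X_j).$$
These numbers are nonnegative, they are nondecreasing by exchangeability, and their sum is at most $t\ln C$. Hence $\theta_j\le2\ln C$ for $j\le t/2$, and some $j\le t/2-s$ satisfies $\theta_{j+s}-\theta_j=\mathcal O(s/t)$.

Given $X_1,\dots,X_j$, let $\nu$ be the conditional law of $X_{j+1}$ and $\mu$ that of $(X_{j+1},\dots,X_{j+s})$. By the chain rule,

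$$\mathbb E\,\mathrm{KL}(\nu\|u)=\theta_j\le 2\ln C,\qquad \mathbb E\,\mathrm{KL}(\mu\|\nu^s)=\sum_{p=0}^{s-1}(\theta_{j+p}-\theta_j)=\mathcal O(1/T).$$

By Markov's inequality we can fix $X_1,\dots,X_j$ so that the two divergences are at most $6\ln C$ and $\ln2$, respectively. Jensen's inequality gives $\nu^s(\mathrm{supp}\,\mu)\ge e^{-\mathrm{KL}(\mu\|\nu^s)}\ge\frac12$, and $\mathrm{supp}\,\mu\subseteq\mathcal F$. □

**Corollary 2.** *In the situation of Lemma 1, let $T$ also be sufficiently large in terms of $\kappa$. Then there is a set $D\subseteq\Omega$ of density at least $1/(4C^{12})$ with the following property. If $Y_1,\dots,Y_T$ are $\kappa$-spread in $\Omega$ and always lie in $D$, then $(Y_1,\dots,Y_T)\in\mathcal F$ with probability at least $0.9$.*

*Proof.* Let $D=\{\omega\mid\nu(\omega)\ge1/(2|\Omega|)\}$, so that $\nu(D)\ge\frac12$. The density bound follows from $\mathrm{KL}(\nu\|u)\ge\nu(D)\ln(1/u(D))-\ln2$.

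Suppose that $Y=(Y_1,\dots,Y_T)$ lies outside $\mathcal F$ with probability more than $0.1$. Let $f$ be the density, with respect to $\nu^T$, of $Y$ conditioned on this event. Its marginal $f_P$ on a set $P$ of coordinates has mean 1 and is bounded by $10(2\kappa)^{|P|}$.

Draw $T$ groups of $T^2$ independent samples from $\nu$. Let $Z$ be the average of $f$ over all choices of one sample from each group. Then $\mathbb EZ=1$. Two random choices agree exactly on the groups in $P$ with probability at most $T^{-2|P|}$, so

$$\mathbb EZ^2\le\sum_PT^{-2|P|}\,\mathbb Ef_P^2\le1+10\big((1+2\kappa/T^2)^T-1\big)<2.$$

Thus $Z>0$ with probability more than $\frac12$. But if $Z>0$, then the $T^3$ samples have a subsequence outside $\mathcal F$. This contradicts Lemma 1. □

A *triple system* $H=(V_1,V_2,V_3;F)$ is a 3-partite 3-uniform hypergraph with classes $V_1,V_2,V_3$ and edge set $F$. We embed triple systems by dependent random choice, following Fox and Sudakov [6] and Conlon, Fox and Sudakov [4]. We include the proof because we need control of the distribution.

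**Lemma 3.** *For all $\delta>0$ and $\Delta$ there is a $\kappa\ge1$ such that the following holds. Let $D\subseteq U_1\times U_2\times U_3\times U_4$ have density at least $\delta$, and let $H$ be a triple system of maximum degree at most $\Delta$. In time polynomial in $|H|$ and $\prod|U_j|$ one can sample $\kappa$-spread elements $\varphi(v)\in U_j$, for $v\in V_j$, and $\varphi(f)\in U_4$, for $f\in F$, such that*

$$(\varphi(v_1),\varphi(v_2),\varphi(v_3),\varphi(f))\in D\qquad\text{for every edge }f=(v_1,v_2,v_3).$$

*Moreover, conditioned on all other choices, $\varphi(f)$ takes no value with probability above $\kappa/|U_4|$.*

*Proof.* Implicit constants depend only on $\delta$ and $\Delta$. Small constants $\delta_2,\delta_3>0$ will be chosen below. Let $D'$ consist of the triples with at least $\delta|U_4|/2$ extensions in $D$. It has density at least $\delta/2$. For $a\in U_3$ let $S(a)=\{(a_1,a_2)\mid(a_1,a_2,a)\in D'\}$.

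Consider the finitely many bipartite graphs $\Gamma$ with at most $\Delta$ edges and no isolated vertex. A *placement* of $\Gamma$ maps its two sides to $U_1$ and $U_2$. It is *poor* if fewer than $\delta_3|U_3|$ elements $a$ have the property that all edges are mapped into $S(a)$.

For random $a$, the expected fraction of placements that are poor and map into $S(a)$ is at most $\delta_3$. Also, $S(a)$ has density at least $\delta/4$ with probability at least $\delta/4$. By Markov's inequality we can fix $a_3^*$ such that $S=S(a_3^*)$ has density at least $\delta/4$ and the fraction is $\mathcal O(\delta_3)$ for every $\Gamma$.

The same argument gives an $a_2^*\in U_2$ whose neighborhood $A$ in $S$ has two properties. It has density at least $\delta/8$. And for each $j\le\Delta$, only $\mathcal O(\delta_2)|U_1|^j$ tuples in $A^j$ have fewer than $\delta_2|U_2|$ common neighbors in $S$.

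Now embed $V_1$, $V_2$, $V_3$ in this order, choosing each image uniformly among the following *candidates*.

- For $v\in V_1$, the elements of $A$.
- For $v\in V_2$, the common neighbors in $S$ of the images of its neighbors in $V_1$. These include $a_2^*$.
- For $v\in V_3$, the elements that complete all edges at $v$ to members of $D'$. These include $a_3^*$.

A vertex of $V_2$ *fails* if it has fewer than $\delta_2|U_2|$ candidates. This has probability $\mathcal O(\delta_2)$. A vertex of $V_3$ *fails* if it has fewer than $\delta_3|U_3|$ candidates although none of its neighbors in $V_2$ fails. A given placement of its link occurs, with none of these neighbors failing, with at most $(8/(\delta\delta_2))^\Delta$ times the uniform probability. So the vertex fails with probability $\mathcal O(\delta_3\delta_2^{-\Delta})$. Put $\lambda=\Delta+\Delta^2$, and choose first $\delta_2$ and then $\delta_3$ so that both probabilities are below $(2\lambda)^{-\lambda}$.

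The conditional probability that $v$ fails can change at no more than $\lambda$ steps: those at the earlier neighbors of $v$ and, if $v\in V_3$, those at the $V_1$-neighbors of its $V_2$-neighbors. Likewise, each step affects at most $\lambda$ vertices.

We modify the process. At each step, discard the candidates that would multiply one of these conditional probabilities, computed for the original process, by more than $2\lambda$. By Markov's inequality at least half of the candidates remain, and we choose uniformly among them. The probabilities involve boundedly many choices and can be computed by enumeration. They all stay below 1, so no vertex fails.

Finally, choose each $\varphi(f)$ independently and uniformly among the extensions in $D$. Every choice was uniform on a constant fraction of its set $U_j$, given the earlier choices. Both probability bounds follow. □

Our source of hardness is the following result of Petrank.

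**Theorem 4.** [12] *There are constants $\Delta$ and $\gamma>0$ such that, for triple systems with classes of equal size $k$ and degrees between $1$ and $\Delta$, it is $\mathcal{NP}$-hard to distinguish those with a perfect matching from those in which every matching has at most $(1-\gamma)k$ edges.* □

## 3 Restrictions of the Steiner Problem

Let $N=(V,E;w)$ be a connected network with weights in $\mathbb N_0$, and let $K\subseteq V$ be a set of terminals. The other vertices are *Steiner vertices*. As in [13], $smt(N,K)$ is the least weight of a tree containing $K$.

A *restriction* $\mathcal R$ assigns to each connected graph $G=(V,E)$ and terminal set $K$ a nonempty set $\mathcal R(G,K)\subseteq\mathbb N_0^E$ of vectors whose supports connect $K$. The entry $x_e$ says how often the edge $e$ is paid for. We write $|x|=\sum_ex_e$.

RESTRICTED STEINER PROBLEM FOR $\mathcal R$
*Input:* A network $N=(V,E;w)$ with underlying graph $G$, and a set $K\subseteq V$.
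*Output:* The number $opt_{\mathcal R}(N,K)=\min\{w\cdot x\mid x\in\mathcal R(G,K)\}$.

The *ratio* $\rho(\mathcal R)$ is the least $\rho$ such that $opt_{\mathcal R}(N,K)\le\rho\cdot smt(N,K)$ for all instances. Multiplicities are essential here: a restriction with 0/1 vectors and finite ratio must contain every Steiner tree.

The standard examples $\mathcal R_j$ arise as follows. Take a spanning tree of the hypergraph of all subsets of $K$ of size at most $j$, choose a Steiner tree for each of its edges, and add the incidence vectors. Thus $opt_{\mathcal R_j}$ is the quantity $mst(H_j(N,K))$ of [13]. Borchers and Du [2] determined all the ratios $\rho(\mathcal R_j)$. We need only one case.

**Fact 5.** [8, 13, 16] *We have $\rho(\mathcal R_3)=5/3$, and $opt_{\mathcal R_3}$ can be computed in polynomial time.* □

The tight examples for $\mathcal R_3$ are weighted binary trees, cf. [2]. Let $B_d$ be the complete binary tree with $2^{d-1}$ leaves, with one more leaf $r$ joined to its top vertex. All leaves are terminals. Number the levels of edges from 1, at the original leaves, to $d$, for the edge at $r$. An edge of level $j$ has weight $2^{j-1}$. All levels then weigh the same, and the total weight is $W=d2^{d-1}$.

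The next lemma is the source of the number $5/3$ in our lower bound. We write $\partial U$ for the set of edges leaving $U$.

**Lemma 6.** *Let $d\ge4$, and let $m$ assign positive integers to the edges of $B_d$ such that $w\cdot m<(\frac53-\frac2d)W$. Then there is a connected set $U$ of Steiner vertices, containing the neighbor of $r$, with*

$$\sum_{e\in\partial U}m(e)<\tfrac32(|\partial U|-1).\tag{1}$$

*Proof.* Put $a(e)=2m(e)-3$, an odd number that is at least $-1$. On level 1 let $g(e)=a(e)$. For an edge $e$ with child edges $e_1,e_2$ let
$$g(e)=\min\{a(e),\,g(e_1)+g(e_2)\}.$$
So $g(e)$ is the least $a$-weight of an inclusion-minimal edge set separating the upper end of $e$ from the leaves below $e$. Let $a_j$ and $g_j$ be the averages over level $j$.

Suppose that no $U$ satisfies (1). Then $a(\partial U)\ge-3$ for all admissible $U$, that is, $a_d+2g_{d-1}\ge-3$. As $g_j\le2g_{j-1}$, we obtain $g_j\ge-2^{j-d}(3+a_d)$ for all $j<d$.

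The number $a(e)+a(e_1)+a(e_2)-2g(e)$ is nonnegative and odd, hence at least 1. Averaging gives $1\le a_j+2a_{j-1}-2g_j$. We sum over $2\le j\le d-1$ and find

$$d-2\le\sum_{j=2}^{d-1}(a_j+2a_{j-1})+2(3+a_d)\le3\sum_{j=1}^da_j+10.$$

Consequently $w\cdot m/W=\frac1d\sum_j(a_j+3)/2\ge\frac53-\frac2d$, a contradiction. □

## 4 Hardness of Restrictions with Ratio below 5/3

Assume $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$ and fix a restriction $\mathcal R$ with $\rho(\mathcal R)<5/3$. There are numbers $k_1<k_2<\cdots$ such that no circuit of size $k_i^{i^2}$ solves the problem of Theorem 4 for class size $k_i$. We write $k=k_i$ and $n=k^i$.

Let $G$ be the complete graph on a terminal $r$, $n$ further terminals and $n^2$ Steiner vertices. Asymptotic statements refer to $i\to\infty$, and constants do not depend on $i$. Note that $n$ eventually exceeds every fixed power of $k$.

*Patterns.* A *pattern* $J$ is a finite graph with a root $r$ whose other vertices are marked as terminals or Steiner vertices. Each edge is either *free* or carries a positive integer *label*. A *copy* of $J$ is a map from $V(J)-r$ to $V(G)-r$ that respects the marking, extended by $r\mapsto r$. Let $\Omega(J)$ be the set of copies.

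A vector $x$ *realizes* a sequence of copies if:

- the copies are injective, and their images are disjoint apart from $r$;
- every edge of the support of $x$ that meets a non-root vertex of one of the copies is an edge of that copy;
- on every labeled edge of a copy, $x$ equals the label.

We call $J$ *abundant* if for every $c\in\mathbb N$ there is a $C\ge2$ such that the following holds for infinitely many $i$:

> $(*)$ For some $t\ge k^c$, there are at least $(|\Omega(J)|/C)^t$ sequences of $t$ copies, each realized by some $x\in\mathcal R(G,K)$ with $|x|\le nk^C$.

Condition $(*)$ becomes weaker if $c$ decreases or $C$ increases. Abundance is preserved when we add free edges or make labeled edges free. In an abundant pattern every terminal is connected to $r$, because this is so in the support of $x$.

The components of the spanning subgraph of free edges are the *blocks* of $J$. A block other than the root block is a *cluster* if it contains a terminal, and a *hub* otherwise. In a *star pattern*, every labeled edge joins a hub to a cluster or to the root block. In addition, each cluster is declared *inner* or *pendant*. A pendant cluster must meet exactly one labeled edge, and that edge must have label 1.

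For a star pattern we use the following parameters:

- $b$, the number of inner clusters;
- $\ell$, the number of pendant clusters;
- $h$, the number of hubs adjacent to a pendant cluster;
- $M$, the sum of the labels of the edges that meet no pendant cluster.

**Fact 7.** *An abundant star pattern with $b\ge1$ satisfies $M\ge b+\max\{h,1\}$.*

*Proof.* Contract the blocks and delete the pendant clusters. The component of the root has at most $M$ edges. It contains all inner clusters and at least $\max\{h,1\}$ hubs. □

Call a star pattern *cheap* if $M+\ell<\frac32(b+\ell)$.

**Lemma 8.** *There is a cheap abundant star pattern.*

*Proof.* Choose $d\ge4$ and $\rho'$ with $\rho(\mathcal R)<\rho'<\frac53-\frac2d$. Fix $c$, and let $T=k^{c+1}$ and $\Omega=\Omega(B_d)$. For large $i$, at least half of all sequences of $T$ copies of $B_d$ are injective and disjoint apart from $r$.

For such a sequence, give each edge of a copy $n$ times its weight in $B_d$. Give weight 1 to the edges from $r$ to the remaining terminals, and weight $2nTW$ to all other edges. Some $x\in\mathcal R(G,K)$ has weight at most $\rho(\mathcal R)\,n(TW+1)<2nTW$. It avoids the edges of the last kind, so it uses every edge of every copy. Also $|x|\le nk^{c+2}$.

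By Markov's inequality, on a constant fraction of the copies $x$ induces a labeling $m$ of $B_d$ with $w\cdot m\le\rho'W$. There are finitely many such labelings. So one of them occurs on $t=\lceil\beta T\rceil$ copies, where $\beta>0$ is a constant.

At least $2^{-\mathcal O(T)}|\Omega|^T$ of our sequences give the same labeling in the same $t$ positions. Deleting their other entries leaves at least $2^{-\mathcal O(t)}|\Omega|^t$ distinct realized sequences. Hence some labeling satisfies $(*)$, with a constant $C$ independent of $i$. By the pigeonhole principle, applied first to $i$ and then to $c$, one labeling is abundant.

Apply Lemma 6 to it, make all edges outside $\partial U$ free, and declare all clusters inner. Then $U$ is the only hub, $b=|\partial U|-1$ and $\ell=0$. By (1) the pattern is cheap. □

Let $q=|\partial U|\ge3$ be as in this proof. Let $\mathcal A$ be the class of abundant star patterns in which each hub meets at most $q$ labeled edges.

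For a hub $z$ let $\ell_z$ and $M_z$ be its contributions to $\ell$ and $M$. Let $y$ be the minimum of $\frac12$ and of all quotients $M_z/\ell_z$ with $\ell_z\ge1$ that occur in $\mathcal A$. The minimum exists because these numbers are nonnegative multiples of $1/q!$. For $J\in\mathcal A$, the *excess*

$$ex(J)=M-y\ell=\sum_z(M_z-y\ell_z)$$

is again a nonnegative multiple of $1/q!$.

A pattern in $\mathcal A$ is *extremal* if it lexicographically minimizes $(ex,\ell,-h)$ among the members of $\mathcal A$ with the same $b$. Since $h\le\ell$, there is an extremal pattern for every value of $b$ that occurs.

**Lemma 9.** *Some extremal pattern with $b\ge1$ has a hub adjacent to at least two pendant clusters.*

*Proof.* Suppose first that $y<\frac12$, and take a pattern in $\mathcal A$ with a hub $z$ attaining $y$. Join every inner cluster to $r$ by a free edge at one of its terminals. Make the labeled edges at all other hubs free. Only the pendant clusters at $z$ remain as clusters, and we declare one of them inner. The result lies in $\mathcal A$, has $b=1$, and has excess $M_z+1-y(\ell_z-1)=1+y$.

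Let $J$ be extremal for $b=1$. If $h=\ell$, then Fact 7 gives
$$ex(J)\ge1+\max\{\ell,1\}-y\ell\ge2-y>1+y,$$
which is impossible. So $h<\ell$, as required.

Now suppose that $y=\frac12$. Then a pattern is cheap exactly if $ex<\frac32b$. Let $b$ be the least number of inner clusters in a cheap member of $\mathcal A$. As $ex\ge0$, we have $b\ge1$. An extremal pattern $J$ for this $b$ is cheap.

The labels at each inner cluster of $J$ sum to at least 2. Otherwise we could declare that cluster pendant and obtain a cheap pattern with smaller $b$. Hence $M\ge2b$. If $h=\ell$, then also $M\ge b+\ell$ by Fact 7. Averaging the two bounds gives $ex(J)\ge\frac32b$, a contradiction. □

*The reduction.* Fix a pattern $J$ as in Lemma 9. From now on $b,\ell,h,M$ are its parameters. Partition $V(J)-r$ into four *parts*: the hub $Z_4$ of Lemma 9, two pendant clusters $Z_2,Z_3$ adjacent to it, and the remainder $Z_1$. Then $\Omega(J)=U_1\times U_2\times U_3\times U_4$, where $U_j$ consists of the admissible maps on $Z_j$.

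Let $H=(V_1,V_2,V_3;F)$ be a triple system with classes of size $T$ and degrees between 1 and $\Delta$. We define a graph $I(H)$. It has the root $r$, a duplicate $Z_j(v)$ of $Z_j$ for each $v\in V_j$, and a duplicate $Z_4(f)$ of $Z_4$ for each $f\in F$. For every $f=(v_1,v_2,v_3)$ we insert the edges of $J$ on $r$ and the parts $Z_1(v_1),Z_2(v_2),Z_3(v_3),Z_4(f)$. The graph $I(H)$ has $\ell T$ duplicates of pendant clusters, which we also call pendant.

We choose the constants in the following order.

1. Let $\epsilon\in(0,1)$ be sufficiently small in terms of $J,q,\Delta,\gamma$. Put $L=\lceil(M+1)/\epsilon\rceil$ and $\eta=\epsilon/(2(M+L\ell))$.
2. Let $\mathcal L$ be the finite set of star patterns $J'$, up to isomorphism, with at most $\Delta|V(J)|$ vertices and $M(J')\le L$. Choose $c$ so large that it witnesses the failure of abundance for every non-abundant member of $\mathcal L$. Put $T=k^{c+1}$ and $Q=T(M+L\ell)$.
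3. Take an integer $C$ such that $J$ satisfies $(*)$ with exponent $7(c+1)$ for infinitely many $i$. We consider only these $i$. Put $\Lambda=nk^C$.

The sequences of copies of $J$ that are realized by some $x\in\mathcal R(G,K)$ with $|x|\le\Lambda$ form a hereditary set $\mathcal F$. Take $\kappa$ from Lemma 3 for $\delta=1/(4C^{12})$. For large $i$, let $D\subseteq\Omega(J)$ be given by Corollary 2, applied with $\kappa^4$. This set depends on $i$ but not on the input below.

**Algorithm 10** (REDUCTION FROM THREE-DIMENSIONAL MATCHING)
`Input:` A triple system as in Theorem 4 with classes of size $k$, and the set $D$.
`Output:` A network $N$ on $G$, or FAILURE.

1. Let $H$ be the disjoint union of $k^c$ duplicates of the input, and construct $I=I(H)$.
2. Sample $\varphi$ by Lemma 3. It defines a map from $V(I)$ to $V(G)$. If this map is not injective, **return** FAILURE. Otherwise identify $I$ with its image.
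3. On $I$, let $w_0$ be $0$ on free edges, $L$ on labeled edges at pendant clusters, and $1$ on all other labeled edges.
4. On the remaining edges of $G$, let $w_0$ be $3Q$ if the edge meets $V(I)-r$, and $0$ otherwise.
5. **return** the network with weights $w=1+\Lambda w_0$.

Two given vertices of $I$ have the same image with probability at most $\kappa^2/n$. So FAILURE has probability $\mathcal O(T^2/n)=o(1)$. This estimate and the following ones are uniform in the input.

**Lemma 11.** *If $H$ has a perfect matching and $i$ is large, then with probability at least $0.8$ Algorithm 10 returns a network with $opt_{\mathcal R}(N,K)\le\Lambda(Q+1)$.*

*Proof.* The edges of the matching give a sequence of $T$ copies of $J$. They lie in $D$ and are $\kappa^4$-spread. By Corollary 2 the sequence belongs to $\mathcal F$ with probability at least $0.9$. Fix in advance a realizing vector $x$ with $|x|\le\Lambda$ for each member of $\mathcal F$.

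The vertices of $I$ outside these copies are the Steiner vertices in the parts $Z_4(f)$ with $f$ outside the matching. The support of $x$ meets at most $2\Lambda$ vertices. By the last assertion of Lemma 3, it meets one of these parts with probability $\mathcal O(T\Lambda/n^2)=o(1)$. If it meets none and the algorithm does not fail, then $w_0\cdot x=Q$. Hence $w\cdot x=|x|+\Lambda Q\le\Lambda(Q+1)$. □

**Lemma 12.** *If every matching of $H$ has at most $(1-\gamma)T$ edges, then with probability $1-o(1)$ Algorithm 10 returns a network with $opt_{\mathcal R}(N,K)>(1+\eta)\Lambda(Q+1)$.*

*Proof.* We first show that non-abundant patterns are unlikely to appear often. A *site* at $v\in V_1$ is the union of $Z_1(v)$, all parts $Z_4(f)$ with $v\in f$, and some of the parts $Z_2(\cdot)$, $Z_3(\cdot)$ belonging to these edges.

Let $t=\lceil\epsilon T/|\mathcal L|\rceil$, and let $J'\in\mathcal L$ be non-abundant. There are $2^{\mathcal O(T)}$ ways to select a set of $t$ disjoint sites, together with marking-preserving bijections from $V(J')-r$ onto them. For each selection, $\varphi$ produces a sequence of $t$ copies of $J'$. By spreadness, it equals a given sequence with probability at most $\kappa^{\mathcal O(T)}|\Omega(J')|^{-t}$.

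Let $C'$ be a large constant. For large $i$ we have $t\ge k^c$ and $2\Lambda(Q+1)\le nk^{C'}$. By the choice of $c$, fewer than $(|\Omega(J')|/C')^t$ sequences of length $t$ are then realized by vectors in $\mathcal R(G,K)$ with $|x|\le2\Lambda(Q+1)$. The probability that some selection is realized by such a vector is thus at most $2^{\mathcal O(T)}C'^{-t}$. This is $o(1)$ if $C'$ is large enough. We may therefore assume that no selection is realized in this way, for any non-abundant $J'\in\mathcal L$, and that the algorithm does not fail.

Suppose now that $x\in\mathcal R(G,K)$ has $w\cdot x\le(1+\eta)\Lambda(Q+1)$. Then $|x|\le2\Lambda(Q+1)$ and, for large $i$,
$$w_0\cdot x\le Q+2\eta Q=Q+\epsilon T<3Q.$$
So every support edge that meets $V(I)-r$ belongs to $I$.

Each pendant cluster contains a terminal, so the edges leaving it have total multiplicity at least 1. Call it *crowded* if this total is at least 2. Let $p$ be the number of crowded clusters, and let $M^*$ be the total multiplicity of the edges with $w_0=1$. Then

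$$Lp+M^*\le(M+\epsilon)T.\tag{2}$$

In particular, $p\le\epsilon T$.

The *piece* of $v\in V_1$ is the site at $v$ that includes exactly those parts $Z_2(\cdot),Z_3(\cdot)$ which are joined to one of its hubs by a support edge. Every pendant cluster lies in at least one and at most $\Delta$ pieces. A piece is *clean* if it contains no crowded cluster.

Clean pieces are pairwise disjoint, and every support edge leaving a clean piece ends in $r$. On a clean piece together with $r$, keep the free edges of $I$ and label its other edges by $x$, deleting those of multiplicity 0. This gives a star pattern $J_v$ with $b$ inner clusters and at most $q$ labeled edges per hub. Any collection of clean pieces with the same pattern is realized by $x$.

Call $v$ *regular* if its piece is clean and $J_v\in\mathcal A$. At most $\Delta\epsilon T$ pieces are not clean. By (2), at most $\epsilon T$ clean pieces have $M(J_v)>L$. The other clean pieces have their patterns in $\mathcal L$, and by the first part of the proof at most $\epsilon T$ of these are non-abundant. So all but $\mathcal O(\epsilon T)$ vertices of $V_1$ are regular. Here and in the rest of the proof, implicit constants depend only on $J$, $q$ and $\Delta$.

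A piece contains at most $\Delta\ell$ pendant clusters. Summing over the regular vertices, we get

$$\ell T-\mathcal O(\epsilon T)\le\sum_v\ell(J_v)\le\ell T,\qquad\sum_vM(J_v)\le(M+\epsilon)T.\tag{3}$$

We now use the three conditions of extremality in turn.

- By (3), $\sum_v(ex(J_v)-ex(J))\le\mathcal O(\epsilon T)$. Every term is a nonnegative multiple of $1/q!$. So $ex(J_v)=ex(J)$ for all but $\mathcal O(\epsilon T)$ vertices $v$.
- These vertices satisfy $\ell(J_v)\ge\ell$. By (3), equality holds for all but $\mathcal O(\epsilon T)$ of them.
- The remaining vertices satisfy $h(J_v)\le h$.

Let $v$ be one of the remaining vertices. The part $Z_1(v)$ already contains $h-1$ hubs that are adjacent to pendant clusters in $J_v$, since those clusters have no other edge leaving them in $I$. So at most one hub $Z_4(f)$ is adjacent to pendant clusters in $J_v$. As $Z_1(v)$ contains only $\ell-2$ pendant clusters, the piece contains two more, and both are attached to the same hub $Z_4(f)$. They are therefore $Z_2(v_2)$ and $Z_3(v_3)$, where $f=(v,v_2,v_3)$.

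The pieces are disjoint, so these edges $f$ form a matching of size $(1-\mathcal O(\epsilon))T$. For sufficiently small $\epsilon$ this exceeds $(1-\gamma)T$, a contradiction. □

**Theorem 13.** *Assume $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, and let $\mathcal R$ be a restriction with $\rho(\mathcal R)<5/3$. Then there is an $\eta>0$ such that no randomized polynomial time algorithm returns, with probability at least $\frac23$ on every input, a number between $opt_{\mathcal R}(N,K)$ and $(1+\eta)\,opt_{\mathcal R}(N,K)$. This holds even for complete graphs with positive weights given in unary.*

*Proof.* Take $\eta$ as above and suppose that such an algorithm exists. Taking the median of several runs raises its success probability to $0.99$. Apply it to the output of Algorithm 10, and accept if the answer is at most $(1+\eta)\Lambda(Q+1)$. For infinitely many $i$, Lemmas 11 and 12 show that this decides the problem of Theorem 4 for class size $k_i$ with probability at least $0.79$.

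The set $D$, the weights and the running time are all polynomial in $n$. The random choices can be simulated by fair coins with negligible error. We build $D$ into a circuit, amplify the success probability and fix the coins, as in Adleman [1]. This gives deterministic circuits of size $n^{\mathcal O(1)}$. For large $i$ this is less than $n^i=k_i^{i^2}$, contrary to the choice of $k_i$. □

Together with Fact 5 this answers our question.

**Corollary 14.** *Assume $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$. The least ratio of a restriction that can be solved exactly in polynomial time is $5/3$. It remains $5/3$ if one asks only for a randomized polynomial time approximation scheme for unary weights.* □

A graph with terminals is *quasi-bipartite* if no two Steiner vertices are adjacent.

**Corollary 15.** *If only quasi-bipartite graphs are considered, Corollary 14 holds with $3/2$ in place of $5/3$. The optimum is again attained by $\mathcal R_3$.*

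*Proof.* An optimal tree splits at its terminals into edges and stars. In a star with $p\ge3$ edges, set aside a cheapest edge. Divide the others into pairs and at most one singleton, and add the cheapest edge to each group. That edge is now used at most $p/2$ times. So $\mathcal R_3$ has ratio at most $3/2$ on these graphs.

For the lower bound, delete all edges between Steiner vertices from $G$, and admit only patterns without such edges. Neither Lemma 9 nor the reduction creates one. In Lemma 8, choose $\rho(\mathcal R)<\rho'<\frac32$ and replace $B_d$ by a star with $q$ unit edges and with $r$ as one of its leaves, where $q\ge3$ and $\rho'q<\frac32(q-1)$. Inequality (1) then holds with $U$ the center of the star. The rest of the proof is unchanged. □

**Remark.** The proof uses that $\mathcal R(G,K)$ does not depend on the weights and that its vectors are integral. In the language of mechanism design, it covers maximal-in-range algorithms that may buy an edge several times. It makes no claim about optimization over a fixed set of *distributions* of trees, as in the method of Lavi and Swamy [9], or about truthful mechanisms in general.
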